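# Rothblum's Inequalities on Hypergraphs: Hereditary Integrality for All Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rothblum's inequalities for stable matchings, written agent by agent, make sense for any hypergraph of agents and contracts. They include the kernel system studied by Chen, Chen and Zang. We ask on which hypergraphs they define an integral polytope whatever the preferences are. We show that this holds for every subhypergraph of $H$ iff all these systems are box-totally dual integral iff $H$ contains none of three forbidden structures. We also construct all such hypergraphs: apart from one small exceptional piece in a component, they are trees of bipartite markets, each attached through a single agent. If no two contracts share three agents, the same characterization holds with no assumption on subhypergraphs. This determines the diamond-free graphs all of whose clique-acyclic orientations have their kernel polytope described by nonnegativity, clique and domination inequalities. Finally, finding a smallest stable matching becomes NP-hard once one kind of forbidden structure, the handcuff, is allowed.

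**MSC 2020 subject classification.** Primary: 90C10, 90C27, 90C57.

**Key words.** Kernel, stable matching, hypergraph, polytope, total dual integrality.

## 1 Introduction

A *hypergraph* $H=(P,E)$ consists of a finite set $P$ of *agents* and a finite family $E$ of nonempty subsets of $P$, called *contracts*. Two contracts may have the same agents, and agents in no contract are ignored. We write $\delta(p)$ for the set of contracts containing $p$, and call $H$ *linear* if no two contracts share two agents.

A *profile* $\succ$ gives each agent $p$ a strict linear order $\succ_p$ on $\delta(p)$. Form a digraph on $E$ with an arc from $e$ to $f$ whenever some agent prefers $f$ to $e$. A *kernel* of a digraph is a set of pairwise nonadjacent vertices that receives an arc from every other vertex. The kernels of this digraph are the *stable matchings* of $(H,\succ)$.

For $x\in\mathbb R^E$ and $F\subseteq E$, put $x(F)=\sum_{f\in F}x(f)$. For $p\in e$, put $x_p(e)=x(\{f\in\delta(p):f\succ_p e\})$. Let $\rho(H,\succ)$ be the system

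$$x(e)\ge 0\qquad \forall\, e\in E,\tag{1.1}$$

$$x(\delta(p))\le 1\qquad \forall\, p\in P,\tag{1.2}$$

$$x(e)+\sum_{p\in e}x_p(e)\ge 1\qquad \forall\, e\in E,\tag{1.3}$$

and let $Q(H,\succ)$ be the polytope it defines. This polytope is nonempty by Scarf's lemma (see Aharoni and Fleiner [2]), and its integral points are the stable matchings.

A system is *totally dual integral* (TDI) if the dual program has an integral optimal solution for every integral objective with finite optimum. It is *box-TDI* if it stays TDI after arbitrary rational bounds on the variables are added. By Edmonds and Giles [9], a TDI system with integral right-hand side defines an integral polyhedron.

Two extreme cases are well understood. In the first, every contract has two agents.

**Theorem 1.1.** *If $H$ is a simple bipartite graph, then for every profile $Q(H,\succ)$ is integral* (Rothblum [13]), *and $\rho(H,\succ)$ is TDI* (Király and Pap [11]) *and even box-TDI* (Barbato and Lancini [3]).

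In the second, every agent has two contracts. For a loopless multigraph $M$ without isolated vertices, let $M^*$ be the hypergraph whose contracts are the vertices of $M$ and whose agents are its edges. A profile on $M^*$ is an orientation $G$ of $M$. If $G$ has no parallel arcs, then up to redundant bounds $\rho$ is the system $\pi(G)$ of nonnegativity, stability and domination inequalities. Chen, Chen and Zang [6] introduced two families of digraphs, gears and rings, and proved the following.

**Theorem 1.2.** [6] *For a digraph $G$ without loops or parallel arcs, $\pi$ defines an integral polytope on every induced subgraph iff it is TDI on every induced subgraph iff $G$ contains no odd directed cycle, gear or ring.*

Theorem 1.1 holds for all preferences and allows any number of cycles. When Theorem 1.2 is applied to all orientations of a simple graph, it allows at most one cycle in each component. We ask what lies between the two.

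**Problem 1.1.** *Call $H$ **universally ideal** if $Q(H,\succ)$ is integral for every profile. Which hypergraphs are universally ideal?*

The corresponding question about existence is classical: every clique-acyclic orientation of a perfect graph has a kernel, by Boros and Gurvich [4]. Integrality is much more demanding. Stable matchings always exist in unimodular hypergraphs, but finding one is PPAD-complete (Csáji [8]). The natural relaxation can be fractional even on arborescence hypergraphs (Chandrasekaran, Faenza, He and Sethuraman [5]).

The closest positive results fix the preferences and keep two agents per contract. Chen, Ding, Hu and Zang [7] characterized integrality for a preference system on a graph. Xiao [16, 17] characterized hereditary integrality for preference systems on multigraphs and for clique-acyclic orientations of line multigraphs. We know of no earlier treatment of Problem 1.1.

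The *incidence graph* $B(H)$ has node set $P\cup E$ and an edge $pe$ whenever $p\in e$. A *subhypergraph* of $H$ is a hypergraph whose incidence graph is a subgraph of $B(H)$. Thus we may delete contracts, agents, or single incidences. We say that $H$ *contains* a multigraph $M$ if $M^*$ is a subhypergraph of $H$. Cycles of a multigraph may have length two. Our forbidden structures are:

- an *odd cycle*;
- a *bicycle*, that is, a theta or a handcuff. A *theta* consists of two vertices joined by three internally disjoint paths, not all of length one. A *handcuff* consists of two cycles that share exactly one vertex, or are disjoint and joined by a path;
- a *quadruple edge*, that is, two vertices joined by four edges.

If parallel arcs are permitted, bicycles underlie the simplest gears of [6], and the quadruple edge underlies the smallest ring.

We call $H$ a *cascade* if the agents and contracts of each component can be partitioned into $P_1,\dots,P_m$ and $E_0,E_1,\dots,E_m$ (some $E_j$ may be empty) so that the following hold. For $j\ge1$, the pair $(P_j,E_j)$ is called *market* $j$.

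- **(C1)** For $j\ge 1$, each $e\in E_j$ has one or two agents in $P_j$. Moreover, $P_j$ is split into two *sides* so that no $e\in E_j$ has two agents on the same side.
- **(C2)** At most one agent of $P_j$ lies in a contract outside $E_j$. This agent is the *delegate* $r_j$, and its contracts outside $E_j$ are its *guests*. They belong to $E_0\cup\dots\cup E_{j-1}$.
- **(C3)** Either $E_0=\emptyset$ and every delegate has one guest, or $E_0=\{a,b\}$, the guests of each of $r_1,r_2,r_3$ are exactly $a$ and $b$, and every other delegate has one guest.

So when $E_0=\emptyset$, one starts with a bipartite market and repeatedly lets one agent of a new bipartite market join an existing contract. Our main result reads as follows.

**Theorem 1.3.** *For a hypergraph $H$, the following are equivalent:*

*(i) $H$ contains no odd cycle, bicycle or quadruple edge;*

*(ii) $H$ is a cascade;*

*(iii) every subhypergraph of $H$ is universally ideal;*

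*(iv) $\rho(H',\succ)$ is box-TDI for every subhypergraph $H'$ of $H$ and every profile.*

Like Theorem 1.2, this is a hereditary statement. For a class that includes all multigraphs and all linear hypergraphs, heredity is automatic, and Problem 1.1 is answered as posed.

**Theorem 1.4.** *Suppose no two contracts of $H$ share three agents. Then $H$ is universally ideal iff $\rho(H,\succ)$ is box-TDI for every profile iff $H$ is a cascade.*

For a digraph $D$, let $\sigma(D)$ be the system of nonnegativity, clique and domination inequalities from [6]. For a graph $G$, let $H_G$ have the maximal cliques of $G$ as agents and the vertices as contracts. A graph is *diamond-free* if it has no induced $K_4$ minus an edge. An orientation gives each edge one direction, and is *clique-acyclic* if it has no directed triangle.

**Corollary 1.5.** *Let $G$ be diamond-free. Then $\sigma(D)$ defines the convex hull of kernels for every clique-acyclic orientation $D$ of $G$ iff $\sigma(D)$ is box-TDI for every such $D$ iff $H_G$ is a cascade.*

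Cascades can be recognized in polynomial time (see Section 4), and on them a stable matching of minimum weight can be found by linear programming. The least expected condition is the exclusion of handcuffs, which restricts only how the markets are attached to one another. It cannot be dropped from the algorithmic statement either, unless P = NP.

**Theorem 1.6.** *It is NP-complete to decide whether $(H,\succ)$ has a stable matching with at most $k$ contracts, even if $H$ is linear, $B(H)$ has maximum degree three, and $H$ contains no odd cycle and no theta.*

The positive part of Theorem 1.3 rests on Lemma 5.1. It shows that the complementary slackness property of Roth, Rothblum and Vande Vate [12] (see also [1]) survives when one agent of a bipartite market has arbitrary outside contracts. We then pass to cumulative variables, an idea of Teo and Sethuraman [15] that Xiao [16, 17] also uses for dual integrality. Theorems 1.1 and 1.2 are not used in the proofs.

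We do not settle the non-hereditary Problem 1.1 when two contracts may share three agents. The following also remains open.

**Problem 1.2.** *Extend Corollary 1.5 to all graphs.*

## 2 Complexity

**Proof of Theorem 1.6.** The problem is in NP. We reduce from vertex cover in a simple graph $G$ of maximum degree three [10]. Each vertex of $G$ is an agent. For each edge $ij$, create new agents $p_1,\dots,p_4,s,t,t',u$ and the contracts

$$c_1=\{p_1,p_2,s\},\quad c_2=\{p_2,p_3\},\quad c_3=\{p_3,p_4\},\quad c_4=\{p_4,p_1\},$$

$$f=\{t,u,s\},\quad f'=\{t',u\},\quad d=\{i,t\},\quad d'=\{j,t'\}.$$

Agent $p_l$ prefers $c_l$ to $c_{l-1}$, with indices modulo 4. Further,

$$c_1\succ_s f,\qquad f\succ_u f',\qquad f\succ_t d,\qquad f'\succ_{t'}d'.$$

The vertices of $G$ rank their contracts arbitrarily.

This hypergraph is linear and satisfies the degree bound. The edges of $B(H)$ at the agents $s$ are bridges. Removing these agents leaves a bipartite graph, consisting of 4-cycles and a copy of $G$ with every edge replaced by a path of length four. So $H$ contains no odd cycle and no theta.

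In each gadget, a stable matching meets $\{c_1,\dots,c_4,f,f'\}$ in $\{c_1,c_3,f'\}$ or in $\{c_2,c_4,f\}$. In the first case $d'$ is dominated, and we say that the edge *offers* $d$ to $i$. In the second case $d$ is dominated, and the edge offers $d'$ to $j$. Any combination of these choices extends to exactly one stable matching, in which each vertex that receives an offer takes its best one.

The vertices receiving offers form a vertex cover, and every vertex cover contains such a set. Hence the smallest stable matching has size $3|E(G)|$ plus the vertex cover number of $G$. ∎

## 3 Obstructions

In this section we prove the necessity parts of Theorems 1.3 and 1.4.

**Lemma 3.1.** *If $H$ is universally ideal, then so is every hypergraph obtained from $H$ by deleting contracts.*

**Proof.** Let $H'$ arise by deleting one contract $e$. Extend a profile on $H'$ by placing $e$ last in the list of each of its agents. Every point of the polytope of $H$ restricts to a point of the polytope of $H'$. Conversely, a point $x$ of the latter extends to a point of the former by setting

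$$x(e)=\max\Big\{0,\ 1-\sum_{p\in e}x(\delta(p)\setminus\{e\})\Big\}.$$

So the polytope of $H'$ is a coordinate projection of an integral polytope. ∎

Call $S\subseteq E$ *thin* if no agent lies in three members of $S$. For a thin set $S$, let $M(S)$ be the multigraph on $S$ with one edge for each agent lying in two members. Given an orientation of $M(S)$ and an agent $p$ lying in some member of $S$, let $t(p)$ be the head of $p$ if $p$ is an edge, and the unique member containing $p$ otherwise.

The next lemma uses the kind of half-integral point that underlies the gears of [6] and the even-cycle obstructions of [17].

**Lemma 3.2.** *Let $H$ be universally ideal. Let $S$ be a nonempty thin set such that $M(S)$ is connected and is oriented without sinks. Then $M(S)$ is bipartite. Moreover, no contract $v\notin S$ has distinct agents $p,q$ for which $t(p)$ and $t(q)$ are defined and lie in the same color class.*

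**Proof.** Delete all contracts outside $S$, as Lemma 3.1 allows, and let each edge of $M(S)$ prefer its head. The vector that is $1/2$ on $S$ satisfies (1.1)–(1.3), so it is a convex combination of stable matchings. Since (1.2) is tight for every edge of $M(S)$, each of these matchings contains exactly one end of every edge. Thus $M(S)$ is bipartite.

Now suppose $v,p,q$ exist, and keep $v$ as well. Let $p$ rank $v$ immediately below $t(p)$, let $q$ rank it immediately below $t(q)$, and let all other agents of $v$ rank it first. The vector that is $1/2$ on $S$ and $0$ on $v$ is feasible. As above, it is a convex combination of stable matchings that are color classes of $M(S)$, and both classes must occur. But the class avoiding $t(p)$ and $t(q)$ does not dominate $v$, a contradiction. ∎

**Lemma 3.3.** *If $H$ is universally ideal and $S$ is thin, then $M(S)$ has no odd cycle and no bicycle as a subgraph.*

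**Proof.** Applying Lemma 3.2 to the vertex set of a cycle shows that the cycle is even. So $M(S)$ is bipartite.

Suppose $N$ is a bicycle in $M(S)$. Choose a vertex $v$ that has degree two in $N$ and lies on a cycle of $N$. Then $N-v$ is connected and has a cycle. Hence $M(V(N)\setminus\{v\})$ is connected and can be oriented without sinks. If $p,q$ are the two edges of $N$ at $v$, then $t(p)$ and $t(q)$ are neighbors of $v$ and have the same color. This contradicts Lemma 3.2. ∎

**Lemma 3.4.** *If $M$ is an odd cycle, a bicycle or a quadruple edge, then $M^*$ is not universally ideal.*

**Proof.** The first two cases follow from Lemma 3.3. For a quadruple edge with ends $a,b$, let two agents prefer $a$ and two prefer $b$. The constraints are $x\ge0$ and

$$x(a)+x(b)\le1,\qquad x(a)+2x(b)\ge1,\qquad 2x(a)+x(b)\ge1,$$

and $(1/3,1/3)$ is a vertex. ∎

For Theorem 1.4 we may delete only contracts, so we have to find an obstruction whose contracts form a thin set. Write $B=B(H)$. A *block* of $B$ is a maximal 2-connected subgraph or a bridge.

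**Lemma 3.5.** *Let $H$ be universally ideal, with no two contracts sharing three agents. Then every contract has degree at most two in every block of $B$.*

**Proof.** Suppose a contract $c$ has degree at least three in a block $X$. Let $C=c_0p_0c_1p_1\dots c_{n-1}p_{n-1}c_0$ be a shortest cycle of $X$ through $c=c_0$, and let $S_0=\{c_0,\dots,c_{n-1}\}$.

(1) $S_0$ is thin, and the edges of $M(S_0)$ are exactly $p_0,\dots,p_{n-1}$.

Suppose an agent $p$ lies in three members of $S_0$; then $p$ belongs to $X$. If $p\notin c$, we shorten $C$ by passing through $p$ from the first $c_i$ containing $p$ to the last one. If $p\in c$, we may assume by symmetry that $p\ne p_0$. Then $c_0p_0\dots c_jpc_0$ is a shorter cycle, where $j\ge1$ is least with $p\in c_j$. So $S_0$ is thin. A further edge of $M(S_0)$ would create a theta if $n\ge3$, contrary to Lemma 3.3, and a third common agent if $n=2$. This proves (1).

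Let $R$ be the set of agents of $c$ that are not on $C$, and let $T$ be the set of agents lying in a member of $S_0\setminus\{c\}$. These sets are disjoint by (1), and both meet the connected graph $X-c$. Take a shortest $R$–$T$ path $q_0f_1q_1\dots f_kq_k$ in $B-c$, and put $f_0=c$. Minimality gives the following.

(2) None of $f_1,\dots,f_k$ is in $S_0$. Among them, only $f_1$ meets $R$, only $f_k$ meets $T$, and only consecutive ones share an agent.

Hence $S=S_0\cup\{f_1,\dots,f_{k-1}\}$ is thin, $M(S)$ is connected, and $f_{k-1}$ is the only member of $S$ containing $q_{k-1}$. Orient the cycle on $S_0$ cyclically, the path $f_{k-1}\dots f_1c$ toward $c$, and any other edges arbitrarily. This orientation has no sink.

Suppose $f_k$ contains some $p_i$. The direction of the cycle can be chosen so that $t(p_i)$ has the same color as $t(q_{k-1})=f_{k-1}$. This contradicts Lemma 3.2.

So $f_k$ contains no $p_i$, and $S\cup\{f_k\}$ is thin by (1) and (2). The agent $q_k$ lies in some $c_j$ with $j\neq0$. The cycle on $S_0$ and the path $cf_1\dots f_kc_j$ form a theta, contradicting Lemma 3.3. ∎

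**Theorem 3.6.** *Let $H$ be universally ideal, with no two contracts sharing three agents. Then $H$ contains no odd cycle, bicycle or quadruple edge.*

**Proof.** Lemma 3.5 excludes thetas and quadruple edges.

Let $C$ be a cycle of $B$. If an agent lies in two contracts of $C$, then both incidences belong to the block of $C$, so by Lemma 3.5 they are edges of $C$. Hence the contracts of $C$ form a thin set, and Lemma 3.3 excludes odd cycles.

Suppose $H$ contains a handcuff. Let $C,C'$ be its cycles in $B$, and let $c,c'$ be their branch contracts (possibly $c=c'$). Then $c$ separates $C-c$ from the rest of the handcuff in $B$, since otherwise $c$ would have degree at least three in the block of $C$. The same holds for $c'$ and $C'$. So a shortest $c$–$c'$ path $W$ in $B$ meets $C$ only in $c$ and $C'$ only in $c'$.

Let $S$ be the set of contracts on $C\cup W\cup C'$. An agent in a contract of $C-c$ lies in no member of $S$ outside $C$, and hence in at most two members. The same is true for $C'-c'$. Every other agent meets $S$ only in contracts of $W$, and in at most two of them, because $W$ is shortest. Thus $S$ is thin and $M(S)$ has a handcuff, contradicting Lemma 3.3. ∎

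## 4 Structures

**Theorem 4.1.** *A hypergraph contains no odd cycle, bicycle or quadruple edge iff it is a cascade.*

**Proof.** We may assume that $B=B(H)$ is connected. A *triple* is a subgraph $K_{2,3}$ of $B$ formed by two contracts and three agents.

*Necessity.* Suppose $H$ contains none of the three structures. Then every cycle of $B$ has length divisible by four.

(1) No contract is joined to an agent by three internally disjoint paths.

Indeed, such paths have odd lengths. Two of the lengths agree modulo 4, and the corresponding paths form a cycle of length 2 modulo 4.

(2) If a contract $a$ has degree at least three in a block $X$, then $X$ is a triple.

Take a minimal tree in $X-a$ joining three neighbors of $a$. It yields three internally disjoint paths from $a$ to a node $b$. By (1), $b$ is a contract. As there is no theta, the paths form a triple $K$, with agents $r_1,r_2,r_3$ say.

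If $X\ne K$, then $X$ has a path $W$ with two distinct ends in $K$ and no other node or edge in $K$. If the ends are $a$ and $b$, we obtain a theta or a quadruple edge. If they are a contract and an agent, we contradict (1). If they are, say, $r_1$ and $r_2$, then closing $W$ by $r_2ar_1$ and by $r_2br_3ar_1$ gives two cycles whose lengths differ by two. So (2) holds.

Let $T$ be the tree whose vertices are the nodes and the blocks of $B$, each block being adjacent to its nodes. A node $z$ of a 2-connected block $X$ is an *outlet* of $X$ if $z$ is a contract or $X$ is a triple. For an outlet $z$, let $T(X,z)$ be the component containing $X$ after the edge $Xz$ is deleted from $T$.

(3) Any two subtrees $T(X,z)$ and $T(X',z')$ intersect.

Otherwise $X\ne X'$, and $B$ has a $z$–$z'$ path meeting $X$ only in $z$ and $X'$ only in $z'$. If $z$ is a contract, take a cycle of $X$ through $z$. If $z$ is an agent, take the cycle $X-z$ of the triple and one edge joining it to $z$. Do the same in $X'$. Together with the path, these subgraphs give a handcuff contained in $H$. This proves (3).

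By the Helly property of subtrees, all the $T(X,z)$ have a common vertex. If it is a node of $B$, then any block containing that node is a common vertex too. So some block $X_0$ lies in all of them. Root $T$ at $X_0$, and call the parent of any other block its *top*. No top is an outlet of its block. Therefore:

(4) Every 2-connected block other than $X_0$ has an agent as its top and is not a triple.

Call an edge of $B$ a *link* if it is a bridge other than $X_0$ whose top is a contract, or if it belongs to $X_0$ and $X_0$ is a triple. Delete all links. If $X_0$ is a triple, then by (4) its two contracts become isolated, and they form $E_0$. Otherwise put $E_0=\emptyset$. The remaining components are the markets.

By (4), a contract outside $E_0$ keeps exactly its edges in its parent block, and by (2) there are one or two of them. Since $H$ has no odd cycle, (C1) follows.

Each link outside $X_0$ is a bridge leading away from $X_0$, from a contract to an agent. So a market disjoint from $X_0$ is entered by exactly one such link, and a market meeting $X_0$ by none. If $X_0$ is a triple, its three agents lie in different markets, because $X_0$ is a block. Numbering the markets by increasing distance from $X_0$ gives (C2) and (C3).

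*Sufficiency.* Let $H$ be a cascade. Call market $k$ a *child* of market $j$ if $r_k$ has a guest in $E_j$. Let $D_k$ be the set of nodes in market $k$ and its descendants. The only edges leaving $D_k$ join $r_k$ to its guests. In particular, the edge from a delegate to a sole guest is a bridge.

It follows that every 2-connected subgraph of $B$ lies in one market or in the triple on $a,b,r_1,r_2,r_3$. With (C1), this excludes odd cycles, thetas and quadruple edges.

The two cycles of a handcuff cannot both lie in the triple. Choose one that lies in a market $j$, with $j$ as large as possible, and let $c$ be its branch contract. A third edge of the handcuff at $c$ is a bridge into some $D_k$ with $k>j$. Then the other cycle lies in $D_k$, contrary to the choice of $j$. ∎

This proof gives a polynomial-time recognition algorithm. In each component, check (2), search for a root block satisfying (4), and test whether the resulting markets are bipartite.

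## 5 Reductions

Throughout this section, $H$ is a connected cascade with a fixed profile. We write $\rho=\rho(H,\succ)$ and $Q=Q(H,\succ)$. We first find equations that hold on all of $Q$, and then use them to replace $\rho$ by a simpler system.

**Lemma 5.1.** *Let $x\in Q$, let $j\ge1$, and let $e\in E_j$ satisfy $x(e)>0$. Then:*

*(i) inequality (1.3) is tight at $e$;*

*(ii) if $r_j\in e$, then $r_j$ prefers to $e$ every guest $f$ with $x(f)>0$.*

**Proof.** We use downward induction on $j$. Note that (ii) for a market $k$ implies

$$x_{r_k}(f)=0\quad\text{whenever $f$ is the sole guest of $r_k$ and } x(f)>0.\tag{5.1}$$

Let $e\in E_j$ with $x(e)>0$. Each agent of $e$ outside $P_j$ is a delegate $r_k$ with $k>j$ and sole guest $e$. By induction and (5.1), it contributes nothing to (1.3) at $e$.

For the following count only, give each contract of $E_j$ that has just one agent in $P_j$ a new private agent on the opposite side. Let $P'$ be $P_j$ together with these agents, and put $s_p=x(\delta(p)\cap E_j)$ for $p\in P'$.

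Write $r=r_j$. For $e\in E_j$, let $u(e)$ be the total value of the guests that $r$ prefers to $e$ if $r\in e$, and let $u(e)=0$ otherwise. If there is no delegate, put $u=0$ and $s_r=0$. Let $\lambda(e)\ge0$ be the slack of (1.3) at $e$, and put $g(s)=s(1-s)$ for $0\le s\le 1$.

For each $p\in P'$ we have

$$\sum_{e\in\delta(p)\cap E_j}x(e)\Big(\tfrac12x(e)+x(\{f\in\delta(p)\cap E_j: f\succ_pe\})\Big)=\tfrac12s_p^2 .$$

Every $e\in E_j$ has exactly two agents in $P'$, so $x(E_j)=\frac12\sum_{p\in P'} s_p$. Summing over $p$ gives

$$\sum_{e\in E_j}x(e)\lambda(e)=\sum_{e\in E_j}x(e)u(e)-\frac12\sum_{p\in P'}g(s_p).\tag{5.2}$$

The guests of $r$ have total value at most $1-s_r$. Hence

$$\sum_{e\in E_j}x(e)u(e)\le g(s_r).\tag{5.3}$$

Extend $g$ to $\mathbb R$ with period one. The extension is even. It is also subadditive: for $s,t\in[0,1]$, the difference $g(s)+g(t)-g(s+t)$ equals $2st$ if $s+t\le1$, and $2(1-s)(1-t)$ otherwise.

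The numbers $s_p$ have the same sum on the two sides of $P'$. So $s_r$ is a signed sum of the other $s_p$, and therefore

$$g(s_r)\le\sum_{p\in P'\setminus\{r\}}g(s_p).\tag{5.4}$$

By (5.3) and (5.4), the right-hand side of (5.2) is at most zero. The left-hand side is a sum of nonnegative terms, so all these terms vanish, which is (i). Also (5.3) must be an equality. Thus $u(e)=1-s_r$ whenever $e\in E_j$, $r\in e$ and $x(e)>0$, which gives (ii). ∎

Fix a point $x^\circ$ in the relative interior of $Q$. Put $S=\{e:x^\circ(e)>0\}$ and $Z=E\setminus S$. Every inequality of $\rho$ that is tight at $x^\circ$ is tight on all of $Q$.

**Lemma 5.2.** *Suppose $E_0=\{a,b\}$ meets $S$. Then $x^\circ(a)+x^\circ(b)=1$, so (1.2) is tight at $r_1,r_2,r_3$ and all their other contracts lie in $Z$. If both $a$ and $b$ are in $S$, then each is preferred to the other by one of $r_1,r_2,r_3$.*

**Proof.** For $\{e,f\}=\{a,b\}$, let $m_e$ be the number of agents among $r_1,r_2,r_3$ that prefer $f$ to $e$. Then $m_a+m_b=3$. If $e\in S$, then by Lemma 5.1(ii) inequality (1.3) at $e$ reads

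$$x^\circ(e)+m_e\,x^\circ(f)\ge1 .$$

If $f\in Z$, this gives $x^\circ(e)=1$. If both contracts are in $S$, then both values are less than one, so $m_a,m_b\ge1$. One of $m_a,m_b$ then equals 1, and hence $x^\circ(a)+x^\circ(b)=1$. ∎

Call an inequality *derivable* if it is a nonnegative integral combination of the inequalities of $\rho$, right-hand side included. Call an equation derivable if both of its inequalities are. The following device is known; see [7] and [16].

**Lemma 5.3.** *If an inequality of $\rho$ is tight at $x^\circ$, then the corresponding equation is derivable. In particular, derivability is unaffected by adding integral multiples of variables $x(e)$ with $e\in Z$.*

**Proof.** Write the inequality as $\alpha^Tx\ge\beta$. It is tight on $Q$, so by LP duality $-\alpha^Tx\ge-\beta$ is a nonnegative rational combination of $\rho$. Multiply this combination by a common denominator $d$, and add $d-1$ copies of $\alpha^Tx\ge\beta$. ∎

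We now introduce a variable $z(p,e)$ for every incidence $p\in e$. Let $z^-(p,e)=z(p,f)$ if $f$ is immediately above $e$ in the list of $p$, and let $z^-(p,e)=0$ if $e$ is first. Put

$$\Delta(p,e)=z(p,e)-z^-(p,e).$$

Let $\ell_p$ be the last contract in the list of $p$. For $e\in E_j$ with $j\ge1$, choose an agent $h(e)\in e\cap P_j$. For $e\in E_0$, put $h(e)=r_1$. Let $\tau$ be the following system.

- **(T1)** $\Delta(p,e)\ge0$ for every incidence, and $z(p,\ell_p)\le1$ for every agent.
- **(T2)** For $e\in Z$: $\Delta(p,e)=0$ for each $p\in e$, and the *sum row* $\sum_{p\in e}z(p,e)\ge1$.
- **(T3)** For $e\in S\cap E_j$ with $j\geq1$: if $e\cap P_j=\{p\}$, then $z(p,e)=1$. If $e\cap P_j$ consists of two agents $p,q$, then $z(p,e)+z^-(q,e)=1$ and $z^-(p,e)+z(q,e)=1$.
- **(T4)** If $e\in S$ is the sole guest of a delegate $r$: $\Delta(r,e)=\Delta(h(e),e)$.
- **(T5)** If $S\cap E_0=\{e\}$: $\Delta(r_i,e)=1$ for $i=1,2,3$. If $S\cap E_0=\{a,b\}$: $z(r_i,\ell_{r_i})=1$ for $i=1,2,3$, and $\Delta(r_i,a)=\Delta(r_1,a)$ for $i=2,3$.

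Define integral linear maps $L$ and $N$ by

$$(Lx)(p,e)=x(e)+x_p(e),\qquad (Nz)(e)=\Delta(h(e),e).$$

The substitution $z=Lx$ turns $z^-(p,e)$ into $x_p(e)$ and $\Delta(p,e)$ into $x(e)$. In particular, $NL$ is the identity.

**Lemma 5.4.** *The following hold:*

*(i) the substitution $z=Lx$ turns every constraint of $\tau$ into a derivable one;*

*(ii) $N$ maps the solution set of $\tau$ onto $Q$.*

**Proof.** (i) The constraints (T1) become (1.1) and (1.2). The constraints (T2) become $x(e)=0$ and, up to a multiple of $x(e)$, inequality (1.3), where $e\in Z$. These are derivable by Lemma 5.3.

The constraints (T3) become $x(e)+\sum_{p\in e\cap P_j}x_p(e)=1$. By (5.1) applied to $x^\circ$, the left-hand side differs from that of (1.3) only in variables indexed by $Z$. So Lemmas 5.1(i) and 5.3 apply.

An equation between two $\Delta$'s in (T4) or (T5) becomes $0=0$. Up to variables indexed by $Z$, the other equations of (T5) become $x(\delta(r_i))=1$. They are derivable by Lemmas 5.2 and 5.3.

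(ii) If $x\in Q$, then $Lx$ solves $\tau$ by (i), and $NLx=x$.

Conversely, let $z$ solve $\tau$ and put $x=Nz$. We claim that $\Delta(p,e)$ does not depend on $p\in e$. For $e\in Z$ this is (T2). For $e\in S\setminus E_0$ it follows from (T4) and the difference of the two equations in (T3). For $e\in S\cap E_0$ it follows from (T4) and (T5). When both $a$ and $b$ are in $S$, we also use $\Delta(r_i,a)+\Delta(r_i,b)=1$, which holds by (T2), (T5) and Lemma 5.2.

Hence $z=Lx$. Now (T1) gives (1.1) and (1.2). Inequality (1.3) follows from (T2) if $e\in Z$, and from (T3) if $e\in S\setminus E_0$. If $e\in S\cap E_0$, then either $x(e)=1$, or $x(a)+x(b)=1$ and the last statement of Lemma 5.2 applies. So $x\in Q$. ∎

## 6 Integralities

We use the theorem of Ghouila-Houri (see [14, Theorem 19.3]): a matrix is totally unimodular iff every set of its columns can be given signs so that their signed sum has all entries in $\{0,\pm1\}$.

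**Lemma 6.1.** *The constraint matrix of $\tau$ is totally unimodular.*

**Proof.** We count each equation as one row. Say that the column $z(p,e)$ belongs to the market containing $p$. Name the sides of each market so that its delegate, if any, is on the first side.

Given a set of columns, we choose a sign $\varepsilon_j$ for each market $j$. A chosen column $z(p,e)$ of that market receives the sign $\varepsilon_j$ if $p$ is on the first side, and $-\varepsilon_j$ otherwise.

(1) Each market contributes $0$ or $\pm1$ to the signed sum in each row.

Indeed, a row has at most two nonzero entries in a given market, each equal to $\pm1$. If there are two, then either they are opposite and belong to one agent, or they are equal and belong to agents on different sides.

Call a row *critical for* $j$ if it has nonzero entries both in market $j$ and in an earlier market. Such a row comes from a guest of $r_j$.

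(2) At most one row is critical for $j$, unless $j\in\{2,3\}$ and $E_0=\{a,b\}\subseteq Z$.

If $r_j$ has a sole guest, the only candidate is the sum row of that guest or the row (T4) of $r_j$, according as the guest is in $Z$ or in $S$. Suppose $r_j$ has two guests. No row is critical for $j=1$. For $j\in\{2,3\}$, the only candidate is $\Delta(r_j,a)=\Delta(r_1,a)$ if both guests are in $S$. If just one is in $S$, it is the sum row of the other. This proves (2).

Choose $\varepsilon_1,\varepsilon_2,\dots$ in order, keeping the partial sum of every row in $\{0,\pm1\}$. By (1), only critical rows matter at step $j$, and a single critical row can be accommodated by the choice of $\varepsilon_j$.

In the exceptional case of (2), choose $\varepsilon_1,\varepsilon_2,\varepsilon_3$ together. Only the sum rows of $a$ and $b$ meet two of the first three markets. Market $j\le3$ contributes $\varepsilon_j$ times a vector in $\{0,1\}^2$ to these two rows. A $0$–$1$ matrix with two rows is totally unimodular, so suitable signs exist by Ghouila-Houri's theorem. The later signs are chosen as before. ∎

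**Theorem 6.2.** *If $H$ is a cascade, then $\rho(H,\succ)$ is box-TDI for every profile.*

**Proof.** The systems of different components share no variables, so we may assume that $H$ is connected. Let $w\in\mathbb Z^E$, and let $l,u$ be rational bounds for which

$$\omega=\min\{w^Tx: x\in Q,\ l\le x\le u\}$$

is finite. By Lemma 5.4(ii),

$$\omega=\min\{w^TNz: z\text{ solves }\tau,\ l\le Nz\le u\}.$$

Every row of $N$ already occurs in (T1). So the second program has a totally unimodular constraint matrix by Lemma 6.1, and its objective is integral. It therefore has an integral optimal dual solution. In other words, $w^TNz\ge\omega$ is a nonnegative integral combination of the bounds $l\le Nz\le u$ and the constraints of $\tau$, each equation being read as two inequalities.

Substitute $z=Lx$ in this identity. Since $NL$ is the identity, Lemma 5.4(i) shows that $w^Tx\ge\omega$ is a nonnegative integral combination of the bounds $l\le x\le u$ and the inequalities of $\rho$. This is an integral optimal dual solution of the first program. ∎

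**Proof of Theorem 1.3.** Statements (i) and (ii) are equivalent by Theorem 4.1. Statement (i) passes to subhypergraphs, so it implies (iv) by Theorems 4.1 and 6.2. The Edmonds–Giles theorem gives (iv) ⇒ (iii), and Lemma 3.4 gives (iii) ⇒ (i). ∎

**Proof of Theorem 1.4.** If $H$ is universally ideal, then it is a cascade by Theorems 3.6 and 4.1. If $H$ is a cascade, then all its systems are box-TDI by Theorem 6.2. By the Edmonds–Giles theorem, this in turn makes $H$ universally ideal. ∎

**Proof of Corollary 1.5.** Each edge of a diamond-free graph lies in exactly one maximal clique. So $H_G$ is linear, and its profiles correspond to the clique-acyclic orientations $D$ of $G$. Under this correspondence, (1.3) is the domination inequality of $D$. Thus $\sigma(D)$ consists of $\rho$ together with upper bounds and the inequalities of nonmaximal cliques, all of which are derivable from (1.1) and (1.2). The result follows from Theorem 1.4. ∎

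For nonlinear hypergraphs, some authors strengthen (1.3) by counting each preferred contract only once. The stronger system has the same integral solutions, and (1.3) is a nonnegative integral combination of its inequalities. On a cascade it therefore defines the same polytope and is also box-TDI. Our necessity results apply to that version when $H$ is linear, since the two systems then coincide.
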